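\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\be{\mathbf{e}}
\def\bh{\mathbf{h}}\def\bm{\mathbf{m}}\def\bq{\mathbf{q}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bA{\mathbf{A}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}\def\bJ{\mathbf{J}}\def\bM{\mathbf{M}}
\def\bX{\mathbf{X}}\def\bZ{\mathbf{Z}}\def\one{\mathbf{1}}
\def\bl{\boldsymbol{\ell}}\def\bDel{\boldsymbol{\Delta}}
\def\bSig{\boldsymbol{\Sigma}}
\def\cN{\mathcal{N}}\def\cU{\mathcal{U}}\def\cV{\mathcal{V}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Op{O_{\prec}}
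\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{A Short Proof of State Evolution for Approximate Message Passing with Independent Entries and Controlled Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State evolution (SE) describes the iterates of approximate message passing (AMP) in high dimension. Nguyen and Kim stated that SE holds almost surely for matrices with independent, not necessarily identically distributed entries, and for controlled functions, which may grow like $\exp(c|x|^\lambda)$ with $\lambda<2$. As printed, that statement is false. We correct it, give a counterexample for each change, and prove all four parts of the corrected theorem. The proof writes the whole trajectory as one fixed-point equation and removes a row or column of the matrix. The Schur complement formula then shows that the reaction left over by the Onsager term satisfies a nilpotent linear equation up to a small error, and is therefore small. The argument needs no Gaussian conditioning, no comparison with a Gaussian matrix, and no enumeration of trees.
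\end{abstract}

\section{Introduction}
Let a signal $\bx_0\in\R^N$ be observed through\footnote{Bold letters are vectors and matrices, and $\bA^*$ is the transpose. $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_r$ the entrywise $\ell^r$ norm. For $\bu,\bv\in\R^m$, $\langle\bu,\bv\rangle=\bu^*\bv/m$. The all-one vector is $\one$ and the first basis vector is $\be_1$. We write $\nu\varphi=\int\varphi\,d\nu$. Positive constants $c,c_1,c_2$ may change from line to line.}
\begin{equation}
\by=\bA\bx_0+\bw,
\end{equation}
with a known matrix $\bA\in\R^{n\times N}$ and noise $\bw\in\R^n$. Approximate message passing (AMP) \cite{DMM} estimates $\bx_0$ by alternating products with $\bA$ and $\bA^*$ and entrywise nonlinearities. For a large random $\bA$ its iterates look Gaussian, with variances given by a recursion called state evolution (SE). The difficulty in proving this is that every iteration reuses the same matrix.

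Bayati and Montanari \cite{BM} proved SE for Gaussian $\bA$ by the conditioning technique of Bolthausen \cite{Bolt}. For other entry laws, Bayati \emph{et al.} \cite{BLM} and Wang \emph{et al.} \cite{WZF} expand polynomial iterations combinatorially. Chen and Lam \cite{CL}, Golikov and Yang \cite{GY}, and Han \cite{Han} compare with the Gaussian case, using bounds on higher derivatives of the iterates with respect to the entries. Dandi \emph{et al.} \cite{DGPZ} use such bounds to make the cavity method of physics \cite{MPV} rigorous. Closest to our proof, Bao \emph{et al.} \cite{BHX} obtain a leave-one-out representation of each coordinate for Gaussian matrices. They reduce it to the smallness of certain traces, which they prove by repeated Gaussian integration by parts.

These works treat functions of at most polynomial growth. Nguyen and Kim \cite[Theorem~1]{NK} stated SE for independent entries and for the controlled functions of Yang \cite{Yang}. Dwivedi and Kim \cite{DK} showed that the conditioning step in \cite{NK} is invalid for non-Gaussian entries. They proved SE in probability for Lipschitz nonlinearities and test functions of quadratic growth, by combining \cite{BM} with third-derivative bounds and Lindeberg replacement. We know of no earlier valid proof for controlled functions and non-Gaussian entries. Our contributions are as follows.
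\begin{itemize}
\item We prove a corrected form of \cite[Theorem~1]{NK}. It keeps controlled nonlinearities and test functions, almost sure convergence, empirical Onsager coefficients, and entries and initial vectors with only slightly more than four moments. Remark~\ref{rem:changes} lists the corrections.
\item The proof is direct and does not use the Gaussian case. One Schur complement identity, \eqref{eq:self} below, replaces the trace analysis of \cite{BHX}, and no derivative with respect to an entry of $\bA$ is taken. The outside tools are the central limit theorem and the inequalities of Bernstein and Talagrand. A short approximation argument also recovers the convergence in probability proved in \cite{DK}.
\end{itemize}
Removing one vertex and linearizing is the classical cavity idea, and the representation \eqref{eq:cavity} is that of \cite{BHX}. Schur complements and the notation $\prec$ are borrowed from proofs of local laws for random matrices \cite{BGK}. What we add is their application to the linearized AMP trajectory, where the resulting equation is nilpotent.

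\section{Preliminaries}
\subsection{Bounds up to Subpolynomial Factors}\label{sec:prec}
Let $X$ and $Y\ge0$ be random quantities depending on $n$ and on further indices. We write $X\prec Y$, or $X=\Op(Y)$, if almost surely (a.s.), for every $\epsilon>0$ and all large $n$, $\|X\|\le n^\epsilon Y$ for all values of the indices. An event is \emph{overwhelming} if it fails with probability $O(n^{-k})$ for every $k$. By Borel--Cantelli, polynomially many uniformly overwhelming events a.s.\ hold together for all large $n$. We use this without further mention.

\subsection{Concentration for One Row}
\begin{proposition}\label{prop:row}
Let $\ba$ have $O(n)$ independent centered entries with variance $1/n$ and fourth moments $O(n^{-2})$. Let $\bM$ be deterministic with $O(n)$ rows. Fix $2\le r\le4$ and $\epsilon>0$, and put $\delta=n^{1/r-1/2}+\|\ba\|_\infty$. The following events are overwhelming, uniformly in $\bM$ (square in the second):
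\begin{align*}
\|\bM\ba\|_r&\le n^\epsilon\delta\|\bM\|,\\
|\ba^*\bM\ba-\tfrac1n\tr\bM|&\le n^\epsilon(\delta+\delta^2)\|\bM\|.
\end{align*}
\end{proposition}
\begin{proof}
This is a routine use of Talagrand's inequality, given in Appendix~\ref{app:row}.
\end{proof}

\section{Main Results}
Let $n\to\infty$ with $n/N\to\rho\in(0,\infty)$. Starting from $\bq^0\in\R^N$ and $\bb^0=\bA\bq^0$, the general AMP recursion \cite{BM} is
\begin{equation}\label{eq:amp}
\begin{aligned}
\bm^t&=g_t(\bb^t,\bw),&\bh^{t+1}&=\bA^*\bm^t-\xi_t\bq^t,&&t\ge0,\\
\bq^t&=f_t(\bh^t,\bx_0),&\bb^t&=\bA\bq^t-\lambda_t\bm^{t-1},&&t\ge1.
\end{aligned}
\end{equation}
The functions act entrywise. With a prime for the derivative in the first argument, the Onsager coefficients are
\[
\xi_t=\frac1n\sum_{i=1}^n g_t'(b_i^t,w_i),\qquad
\lambda_t=\frac1n\sum_{j=1}^N f_t'(h_j^t,x_{0j}).
\]

\subsection{Definitions and Assumptions}\label{sec:ass}
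Fix $\alpha>1$ and $\theta\in(1/\alpha,1]$, and put $p=2+2\alpha$.

\subsubsection{Controlled Functions}
A Borel function $\phi$ is \emph{controlled} if $|\phi(\bv)|\le c_1\exp(c_2\|\bv\|^\lambda)$ for some $c_1,c_2$ and some exponent $\lambda\in[1,2)$. Each $f\in\{f_t,g_t\}$ is controlled and differentiable in its first argument, and
\begin{equation}\label{eq:holder}
|f'(z,s)-f'(\tilde z,s)|\le\Phi(z,\tilde z,s)\,|z-\tilde z|^\theta
\end{equation}
for some controlled $\Phi$. A controlled second derivative is enough. By the mean value theorem on $[z,z+1]$, $f'$ is controlled too.

\subsubsection{Measurement Matrix}
$A_{ij}=B_{ij}/\sqrt n$, where the $B_{ij}$ are independent and centered, have variance one, and satisfy
\begin{equation}\label{eq:mom}
\sup_{n,i,j}\E|B_{ij}|^p<\infty.
\end{equation}

\subsubsection{Signal, Noise, and Initial Vector}
The data $(\bx_0,\bw,\bq^0)$ are independent of the matrices. The entries of $\bx_0$ and of $\bw$ are i.i.d.\ copies of variables $X_0$ and $W$, every controlled function of which is integrable. Almost surely, $\|\bq^0\|^2/n$ tends to a constant $\sigma_0^2$ and $\|\bq^0\|_p^p=O(n)$.

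\subsubsection{Dependence Across Dimensions}\label{sec:couple}
Either (i) the $B_{ij}$ and $q_j^0$ do not depend on $n$, or (ii) $\sup_{n,i,j}\E|B_{ij}|^k<\infty$ for every $k$. This matters only for almost sure convergence.

\subsection{State Evolution}
With $Z\sim\cN(0,1)$ independent of $W$ and $X_0$, the SE is
\begin{equation}\label{eq:se}
\tau_t^2=\E g_t^2(\sigma_tZ,W),\qquad
\sigma_t^2=\tfrac1\rho\E f_t^2(\tau_{t-1}Z,X_0).
\end{equation}
We assume that for $t\ge1$ there are constants $\chi_t$ with
\begin{equation}\label{eq:overlap}
\frac1n\sum_{j=1}^Nq_j^0\,\E_Zf_t(\tau_{t-1}Z,x_{0j})\to\chi_t\quad\text{a.s.}
\end{equation}
This is automatic if $\bq^0$ is a controlled function of $\bx_0$, applied entrywise. Define centered Gaussian sequences $(Z_t^b)_{t\ge0}$ and $(Z_t^h)_{t\ge0}$, independent of $W$ and $X_0$, by $\E(Z_0^b)^2=\sigma_0^2$, $\E Z_0^bZ_t^b=\chi_t$, and
\begin{equation}\label{eq:cov}
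\begin{aligned}
\E Z_k^hZ_l^h&=\E\,g_k(Z_k^b,W)g_l(Z_l^b,W),\\
\E Z_{k+1}^bZ_{l+1}^b&=\tfrac1\rho\E\,f_{k+1}(Z_k^h,X_0)f_{l+1}(Z_l^h,X_0).
\end{aligned}
\end{equation}
Their variances are $\sigma_t^2$ and $\tau_t^2$. The proof exhibits these covariances as limits of Gram matrices, so they are positive semidefinite.

Write $\bq^t=\sum_{k<t}\beta_k\bq^k+\bq^t_\perp$ with $\bq_\perp^t$ orthogonal to $\bq^0,\dots,\bq^{t-1}$, and likewise $\bm^t=\sum_{k<t}\zeta_k\bm^k+\bm^t_\perp$. Let $\widetilde\bA$ be a copy of $\bA$ independent of everything else.

\begin{theorem}\label{thm}
Under Section~\ref{sec:ass} and \eqref{eq:overlap}, each of the following holds a.s.\ for every $t\ge0$. In a) and b) only, the first claim assumes that $(Z_k^b)_{k<t}$ has invertible covariance, and the second that $(Z_k^h)_{k<t}$ does.

a) The weak limit of the empirical distribution of $(b_i^0,\dots,b_i^t,w_i)$ is unchanged when $\bb^t$ is replaced by
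\[
\textstyle\sum_{k<t}\beta_k\bb^k+\widetilde\bA\bq^t_\perp .
\]
That of $(h_j^1,\dots,h_j^{t+1},x_{0j})$ is unchanged when $\bh^{t+1}$ is replaced by $\sum_{k<t}\zeta_k\bh^{k+1}+\widetilde\bA^*\bm^t_\perp$.

b) $\|\bq_\perp^t\|_p^p=O(N)$ and $\|\bm_\perp^t\|_p^p=O(n)$.

c) For $k,l\le t$,
\begin{align*}
\lim\langle\bb^k,\bb^l\rangle&=\tfrac1\rho\lim\langle\bq^k,\bq^l\rangle=\E Z_k^bZ_l^b,\\
\lim\langle\bh^{k+1},\bh^{l+1}\rangle&=\lim\langle\bm^k,\bm^l\rangle=\E Z_k^hZ_l^h.
\end{align*}

d) Let $\phi_b,\phi_h$ be controlled, with $\phi_b(\cdot,W)$ a.s.\ continuous at $(Z_k^b)_{k\le t}$ and $\phi_h(\cdot,X_0)$ a.s.\ continuous at $(Z_k^h)_{k\le t}$. Then
\begin{align*}
\frac1n\sum_i\phi_b(b_i^0,\dots,b_i^t,w_i)&\to\E\phi_b(Z_0^b,\dots,Z_t^b,W),\\
\frac1N\sum_j\phi_h(h_j^1,\dots,h_j^{t+1},x_{0j})&\to\E\phi_h(Z_0^h,\dots,Z_t^h,X_0).
\end{align*}

Without Section~\ref{sec:couple}, all of this holds a.s.\ along any sequence of dimensions $n_k\ge2^k$, so the limits hold in probability.
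\end{theorem}

\begin{remark}\label{rem:changes}
Theorem~\ref{thm} differs from the printed statement of \cite[Theorem~1]{NK} in seven ways. The example with the same number in Appendix~\ref{app:ex} shows what fails without the change.
\begin{enumerate}
\item The Gaussian variables in d) are correlated, not independent.
\item The test functions in d) are a.s.\ continuous.
\item Part a) concerns empirical distributions, jointly with the past, and not conditional laws given the past.
\item Parts a) and b) assume invertible covariances.
\item The limits \eqref{eq:overlap} exist.
\item The moment bound \eqref{eq:mom}, which \cite{NK} uses in its proof, is stated, and so is the dependence across dimensions.
\item The derivatives satisfy \eqref{eq:holder}.
\end{enumerate}
The thresholds $p>4$ and $\theta>1/\alpha$ cannot be lowered. We make no claim about the endpoints.
\end{remark}

For Lipschitz nonlinearities and test functions of quadratic growth, \eqref{eq:holder} can be dropped and \eqref{eq:mom} weakened. The next statement contains the convergence in probability in \cite[Theorem~2.11]{DK}. It is not used in the proof of Theorem~\ref{thm}.

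\begin{proposition}\label{prop:lip}
Let the $B_{ij}$ be independent and centered, with variance one and uniformly integrable fourth powers. Let $f_t,g_t$ be Lipschitz with $f_t',g_t'$ continuous. Let $\bx_0,\bw$ be independent of $\bA$ with i.i.d.\ square-integrable entries, and let $\bq^0=f_0(\mathbf 0,\bx_0)$. Then d) holds in probability for test functions with $|\phi(\bu)-\phi(\bv)|\le c(1+\|\bu\|+\|\bv\|)\|\bu-\bv\|$.
\end{proposition}
\begin{proof}
The deduction from Theorem~\ref{thm} is in Appendix~\ref{app:lip}.
\end{proof}

\section{Proof of Theorem~\ref{thm}}
Steps 1--3 show that each coordinate of an iterate is close to the product of a row or column of $\bA$ with a vector computed without it. Steps 4 and 5 apply the central limit theorem.

We condition on $(\bx_0,\bw,\bq^0)$. We use the strong law for countably many controlled functions of the entries of $\bx_0$ and $\bw$. It holds for any dependence across dimensions, since fourth moments are finite. All estimates are for large $n$.

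\subsection{Step 1: One Fixed-Point Equation}
\emph{Cutoff.} Fix a horizon $T$ and put $d=T+1$. Choose one exponent $\lambda<2$ for the test functions and for $f_t,g_t$, their derivatives and their $\Phi$, $t\le T$. Put $L=(\log n)^\gamma$ with $1/2<\gamma<1/\lambda$. Since $\E\exp(3|W|^{1/\gamma})<\infty$, we have $\Pr(|W|>L)=O(n^{-3})$, and likewise for $X_0$. So a.s.\ all $|w_i|$ and $|x_{0j}|$ are eventually at most $L$.

Multiply each $f_t(z,s)$ and $g_t(z,s)$ by $\psi(z/L)$, where $\psi$ is smooth, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. For $|s|\le L$, the new functions, their derivatives, and the $\theta$-H\"older constants of the derivatives are at most $e^{cL^\lambda}=n^{o(1)}$. We run \eqref{eq:amp}, including its Onsager coefficients, with these functions. Step~5 shows that this eventually changes nothing.

\emph{The equation.} Let $\cV$ consist of two \emph{sides}, the $n$ rows and the $N$ columns. Write $i\sim j$ for vertices on opposite sides, and put $\bJ=\left[\begin{smallmatrix}0&\bA\\ \bA^*&0\end{smallmatrix}\right]$. For a row $i$ and a column $j$, set $s_i=w_i$, $s_j=x_{0j}$, and
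\begin{align*}
\bz_i&=(b_i^0,\dots,b_i^T),&\bu_i&=(m_i^0,\dots,m_i^T),\\
\bz_j&=(h_j^1,\dots,h_j^{T+1}),&\bu_j&=(q_j^0,\dots,q_j^T).
\end{align*}
At every vertex $\bu_i=F_i(\bz_i)$ for a deterministic map $F_i:\R^d\to\R^d$. Its Jacobian $F_i'$ is \emph{diagonal for a row and strictly lower triangular for a column}. Put $K_i=1$ for rows and $K_j=1+|q_j^0|$ for columns. For some $\Lambda=n^{o(1)}$, we have $\|F_i\|\le\Lambda K_i$ and $\|F_i'\|\le\Lambda$, and $F_i'$ is $\theta$-H\"older with constant $\Lambda$. With $\bD_j=F_j'(\bz_j)$, the recursion \eqref{eq:amp} reads
\begin{equation}\label{eq:fp}
\bz_i=\sum_{j\sim i}J_{ij}\bu_j-\bC_i\bu_i,\qquad
\bC_i=\frac1n\sum_{j\sim i}\bD_j.
\end{equation}
Stacked over $\cV$, this is $\bz=\bH F(\bz)$ with $\bH=\bJ\otimes\bI_d-\bC$. Here $\bC$, and later $\bD$, is block diagonal. Let $\ba_i$ be the block column $(J_{ij}\bI_d)_j$, so that the first sum in \eqref{eq:fp} is $\ba_i^*\bu$.

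\emph{Size of the entries.} Put $r=2+2\theta\le4$ and
\[
\eta=n^{1/r-1/2},\qquad\eta_i=\eta+\max_j|J_{ij}|.
\]
Since $\alpha\theta>1$, we can fix $0<\kappa<1/2-1/p-1/r$. As $K_i=O(n^{1/p})$, we get $K_in^\kappa\le1/\eta\le n^{1/4}$.

The variable $\Xi=n^{-2}\sum_{i\le n,j\le N}|B_{ij}|^pK_j^p$ has bounded mean, and Markov's inequality gives $\Xi\prec1$. Indeed, in case (i) the sum increases with $n$ and $N$, so one bound for each dyadic range of $n$ suffices. In case (ii) all moments of $\Xi$ are bounded. Along a sequence $n_k\ge2^k$ neither case is needed. Hence
\begin{equation}\label{eq:size}
K_iK_j|J_{ij}|\le n^{-\kappa},\quad
K_i\eta_i\le2n^{-\kappa},\quad
\frac1n\sum_i\eta_i\prec\eta .
\end{equation}
The first bound holds because $K_iK_j|J_{ij}|\prec n^{2/p-1/2}$. The last holds because the $p$th power mean over $i$ of $\max_j|J_{ij}|$ is $\Op(n^{1/p-1/2})$.

Let $\widehat J_{ij}=J_{ij}1\{K_iK_j|J_{ij}|\le n^{-\kappa}\}$, and define $\widehat\ba_i$ accordingly. Eventually $\widehat\bJ=\bJ$. The truncation level for $J_{ij}$ is at least $n^{-1/4}$, so the fourth moment bound gives, for $i\sim j$,
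\begin{equation}\label{eq:trunc}
\E\widehat J_{ij}=O(n^{-5/4}),\qquad n\Var\widehat J_{ij}=1+O(n^{-1/2}).
\end{equation}
Bernstein's inequality (Lemma~\ref{lem:bern}) now gives $\bJ\prec1$, hence $\bH\prec1$ and $\ba_i\prec1$. For deterministic $\bv=(\bv_j)_{j\sim i}$ with $\|\bv_j\|\le2\Lambda K_j$, the sum $\widehat\ba_i^*\bv$ has mean $O(\Lambda n^{-1/4})$. By the same lemma, it deviates from its mean by $x$ or more with probability at most
\begin{equation}\label{eq:lin}
(d+1)\exp\Big(-\frac{x^2}{2\|\bv\|^2/n+3\Lambda n^{-\kappa}x}\Big).
\end{equation}

\emph{Causality.} Order the coordinates in $2d$ levels, as $\bb^0,\bh^1,\bb^1,\bh^2,\dots$. Each level of $\bH F(\bv)$ depends only on earlier levels of $\bv$. So the fixed point is unique. Since $\bH F$ has Lipschitz constant $\Op(1)$, induction on the level gives, for all $\bv,\widetilde\bv$,
\begin{equation}\label{eq:stab}
\bv-\widetilde\bv\prec\big\|(\bv-\bH F(\bv))-(\widetilde\bv-\bH F(\widetilde\bv))\big\|.
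\end{equation}
Also $(\bH F'(\bv))^{2d}=0$, so finite geometric series give
\begin{equation}\label{eq:inv}
(\bI-\bH F'(\bv))^{-1}\prec1,\qquad(\bI-F'(\bv)\bH)^{-1}\prec1.
\end{equation}
These facts remain true if vertices are deleted, or if $\lambda_t,\xi_t$ are given other values of size $\Op(1)$.

\subsection{Step 2: Removing a Vertex}
Round each $\lambda_t$ and $\xi_t$ to a multiple of $1/n$. This turns $\bC,\bH$ into $\bar\bC,\bar\bH$, with $\|\bH-\bar\bH\|\le1/n$. For a nonempty subset $S$ of one side, let $\bz^S$ solve $\bz^S=\bar\bH F(\bz^S)$ on $\cV\setminus S$, and put $\bu^S=F(\bz^S)$. Here and below, vectors and matrices are restricted to the remaining vertices as needed.

For each \emph{fixed} value of $\bar\bC$, the vector $\bz^S$ is independent of $(\ba_i)_{i\in S}$. There are only polynomially many possible values. So an overwhelming estimate proved for fixed values also holds at the actual, random one. This is the only purpose of the rounding.

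Since $\bu\prec\sqrt n$, on $\cV\setminus S$ we have
\begin{equation}\label{eq:forced}
\bz-\bar\bH F(\bz)=\sum_{i\in S}\ba_i\bu_i+\Op(n^{-1/2}).
\end{equation}
By \eqref{eq:stab},
\begin{equation}\label{eq:crude}
\|\bz-\bz^S\|+\|\bu-\bu^S\|\prec\sum_{i\in S}K_i.
\end{equation}

Now take $S=\{i\}$, and write $\ba,\bar\bz,\bar\bu$ for $\ba_i,\bz^S,\bu^S$. Put $\bar\bD=F'(\bar\bz)$ and $\bar\bG=(\bI-\bar\bH\bar\bD)^{-1}$. Proposition~\ref{prop:row}, applied for each of the $d^2$ pairs of time indices, gives
\begin{equation}\label{eq:conc}
\begin{gathered}
\|\bar\bG\ba\|_r\prec\eta_i,\\
\ba^*\bar\bD\bar\bG\ba=\frac1n\sum_{j\sim i}\bar\bD_j\bar\bG_{jj}+\Op(\eta_i),
\end{gathered}
\end{equation}
where the subscript $jj$ denotes a diagonal $d\times d$ block.

The linear response to vertex $i$ is $\bl=\bar\bG\ba\bu_i$. It solves $\bl-\bar\bH\bar\bD\bl=\ba\bu_i$, and $\|\bl\|_r\prec K_i\eta_i\prec n^{-\kappa}$. By the H\"older bound on $F'$,
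\[
F(\bar\bz+\bl)-\bar\bu-\bar\bD\bl\prec\|\bl\|_r^{1+\theta}\prec n^{-\kappa}.
\]
Thus $\bar\bz+\bl$ satisfies \eqref{eq:forced} up to $\Op(n^{-\kappa})$. By \eqref{eq:stab},
\[
\bz=\bar\bz+\bl+\Op(n^{-\kappa}),\qquad
\bu=\bar\bu+\bar\bD\bl+\Op(n^{-\kappa}).
\]
In particular $\|\bz-\bar\bz\|_r\prec1$. Substituting in \eqref{eq:fp},
\begin{equation}\label{eq:react}
\bz_i=\ba^*\bar\bu+(\ba^*\bar\bD\bar\bG\ba-\bC_i)\bu_i+\Op(n^{-\kappa}).
\end{equation}

\subsection{Step 3: The Onsager Term Cancels the Reaction}
Let $\bG=(\bI-\bH\bD)^{-1}$ on $\cV$, and let $\bG^\circ$ be the same inverse taken on $\cV\setminus\{i\}$. Define
\[
\bE_i=\ba^*\bD\bG^\circ\ba-\bC_i.
\]
The blocks of $\bI-\bH\bD$ that meet $i$ are $\bI+\bC_i\bD_i$, $-\ba^*\bD$ and $-\ba\bD_i$. The Schur complement formula gives $\bG_{ii}=(\bI-\bE_i\bD_i)^{-1}$, that is,
\begin{equation}\label{eq:schur}
\bG_{ii}-\bI=\bG_{ii}\bE_i\bD_i.
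\end{equation}
It also shows that $\bG-\bG^\circ$ has rank at most $d$ on $\cV\setminus\{i\}$. Hence $\|\bG-\bG^\circ\|_F\prec1$ by \eqref{eq:inv}.

We next remove the bars from \eqref{eq:conc}. The difference $\bDel=\bD\bG^\circ-\bar\bD\bar\bG$ satisfies the resolvent identity
\[
\bDel=(\bI-\bD\bH)^{-1}\big[\bD-\bar\bD+\bD(\bH-\bar\bH)\bar\bD\big]\bar\bG
\]
on $\cV\setminus\{i\}$, and $\|\bD_j-\bar\bD_j\|\le\Lambda\|\bz_j-\bar\bz_j\|^\theta$. H\"older's inequality with $2\theta/r+2/r=1$ gives
\begin{equation}\label{eq:da}
\bDel\ba\prec\|\bz-\bar\bz\|_r^\theta\,\|\bar\bG\ba\|_r+1/n\prec\eta_i.
\end{equation}
Jensen's inequality and \eqref{eq:crude} give
\[
\|\bDel\|_F/\sqrt n\prec(K_i/\sqrt n)^\theta=(K_i\eta)^\theta\eta\le\eta .
\]
Any block matrix $\bM$ has $\frac1n\sum_j\|\bM_{jj}\|\le c\|\bM\|_F/\sqrt n$. So in \eqref{eq:conc} we may replace $\bar\bD\bar\bG$ by $\bD\bG^\circ$ on the left and by $\bD\bG$ on the right. Subtract $\bC_i=\frac1n\sum_{j\sim i}\bD_j$ and use \eqref{eq:schur} at $j$:
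\begin{align}
\bE_i&=\frac1n\sum_{j\sim i}\bD_j(\bG_{jj}-\bI)+\Op(\eta_i)\nonumber\\
&=\frac1n\sum_{j\sim i}\bD_j\bG_{jj}\,\bE_j\,\bD_j+\Op(\eta_i).\label{eq:self}
\end{align}

Apply \eqref{eq:self} $2d$ times in succession. Every term that still contains some $\bE_j$ ends in a product $\bD_{j_{2d}}\cdots\bD_{j_1}$ along a path that alternates between the sides. Of these $d\times d$ factors, $d$ are diagonal and $d$ are strictly lower triangular, so \emph{the product is zero}. Only the errors remain, and by \eqref{eq:size},
\[
\bE_i\prec\eta_i+\frac1n\sum_j\eta_j\prec\eta_i.
\]
By \eqref{eq:da}, the middle term of \eqref{eq:react} is $\Op(\eta_iK_i)$. Therefore, uniformly in $i\in\cV$,
\begin{equation}\label{eq:cavity}
\bz_i=\ba_i^*\bu^{\{i\}}+\Op(n^{-\kappa}).
\end{equation}

\subsection{Step 4: Averaging over Blocks}
Split each side into $O(n^{7/8})$ blocks of at most $n^{1/8}$ vertices. For $i$ in a block $S$, put $\widehat\bz_i=\widehat\ba_i^*\bu^S$. By \eqref{eq:crude}, both $\bu^S$ and $\bu^{\{i\}}$ are within $\Op(n^{3/8})$ of $\bu$. For fixed $\bar\bC$ both are independent of $\ba_i$, so \eqref{eq:lin} gives $\widehat\ba_i^*(\bu^S-\bu^{\{i\}})\prec n^{-1/8}+n^{-\kappa}$. With \eqref{eq:cavity},
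\begin{equation}\label{eq:close}
\max_i\|\bz_i-\widehat\bz_i\|\to0\quad\text{a.s.}
\end{equation}

Let $\nu_i$ be the law of $\widehat\ba_i^*\bv$ for deterministic $\bv$, evaluated at $\bv=\bu^S$. For fixed $\bar\bC$ and given $\bu^S$, the $\widehat\bz_i$, $i\in S$, are independent with laws $\nu_i$. For deterministic bounded Borel functions $\varphi_i$, Lemma~\ref{lem:bern} gives
\[
\sum_{i\in S}\big(\varphi_i(\widehat\bz_i)-\nu_i\varphi_i\big)\prec\Big(\sum_{i\in S}\|\varphi_i\|_\infty^2\Big)^{1/2}.
\]
If $\sum_i\|\varphi_i\|_\infty^2\prec n$, Cauchy--Schwarz over the blocks yields
\begin{equation}\label{eq:lln}
\frac1n\sum_i\big(\varphi_i(\widehat\bz_i)-\nu_i\varphi_i\big)\prec n^{-1/16}.
\end{equation}

\begin{proposition}\label{prop:half}
Fix a side $\cU$ and $t\le T$, and keep only the first $t+1$ coordinates of each vector in $\R^d$. Suppose that $\frac1n\sum_{j\notin\cU}\bu_j\bu_j^*$ tends a.s.\ to a constant matrix $\bSig$, and let $\bZ\sim\cN(0,\bSig)$. Then a.s.\ $\max_{i\in\cU}\|\bz_i\|\le L$ eventually, and
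\begin{equation}\label{eq:half}
\frac1n\sum_{i\in\cU}\omega_i\big(\phi(\bz_i,s_i)-\E_{\bZ}\phi(\bZ,s_i)\big)\to0.
\end{equation}
Here the $\omega_i$ are any deterministic weights with $\sum_i\omega_i^2=O(n)$, and $\phi$ is controlled with exponent $\lambda$ and a.s.\ continuous at $\bZ$ in the sense of d).
\end{proposition}
\begin{proof}
The Gram matrices of the $\bu^S$ also tend to $\bSig$, uniformly in $S$. The summands that define $\nu_i$ are bounded by $\Lambda n^{-\kappa}$. By \eqref{eq:trunc} and Lemma~\ref{lem:clt}, $\nu_i\to\cN(0,\bSig)$ weakly along every choice of $i=i(n)\in\cU$.

\emph{Tails.} If $\sum_{j\notin\cU}\|\bu_j^S\|^2\le(1+\tr\bSig)n$, then \eqref{eq:lin} gives
\[
\nu_i(\|\bv\|>x)\le c_1e^{-c_2x^2},\qquad0\le x\le L.
\]
For fixed $\bar\bC$ this condition does not involve $\ba_i$, and at the actual $\bar\bC$ it holds eventually. As $\gamma>1/2$, we get $\max_i\|\widehat\bz_i\|\le L-1$ eventually. The first claim follows from \eqref{eq:close}.

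For any $c$, the function $\varphi(\bv)=e^{c(\|\bv\|+1)^\lambda}1\{\|\bv\|\le L\}$ is bounded by $n^{o(1)}$, and $\nu_i\varphi=O(1)$ because $\lambda<2$. So \eqref{eq:close} and \eqref{eq:lln} give $\sum_ie^{c\|\bz_i\|^\lambda}=O(n)$. With the strong law for the $s_i$, both $\sum_i\phi(\bz_i,s_i)^4$ and $\sum_i\E_{\bZ}\phi(\bZ,s_i)^4$ are $O(n)$. Clipping $\phi$ at $\pm M$ changes it by at most $\phi^2/M$, and so changes \eqref{eq:half} by $O(1/M)$. We may therefore assume $|\phi|\le M$.

\emph{Bounded $\phi$.} For $\epsilon>0$ put\footnote{Each $\varphi_i$ is lower semicontinuous. The supremum in $\osc_\epsilon$ is universally measurable, which suffices for integration.}
\begin{align*}
\varphi_i(\bv)&=\sup_{\|\widetilde\bv-\bv\|<\epsilon}\omega_i\phi(\widetilde\bv,s_i),\\
\osc_\epsilon(s)&=\E_{\bZ}\sup_{\|\bv-\bZ\|<2\epsilon}|\phi(\bv,s)-\phi(\bZ,s)|.
\end{align*}
Eventually $\omega_i\phi(\bz_i,s_i)\le\varphi_i(\widehat\bz_i)$, by \eqref{eq:close}. By Skorokhod's representation, eventually each $\nu_i$ can be coupled to lie within $\epsilon$ of $\bZ$ with probability at least $1-\epsilon$. Thus
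\[
\nu_i\varphi_i\le\omega_i\E_{\bZ}\phi(\bZ,s_i)+|\omega_i|\big(\osc_\epsilon(s_i)+2M\epsilon\big).
\]
By \eqref{eq:lln}, Cauchy--Schwarz and the strong law, the upper limit in \eqref{eq:half} is at most $c(\E\osc_\epsilon(s)^2)^{1/2}+cM\epsilon$, where $s$ is $W$ or $X_0$. This tends to zero with $\epsilon$, by continuity and dominated convergence. The same argument for $-\phi$ finishes the proof.
\end{proof}

\subsection{Step 5: Induction and Parts a)--d)}
For the rows and $t=0$, the hypothesis of Proposition~\ref{prop:half} is $\|\bq^0\|^2/n\to\sigma_0^2$. Suppose it holds for the rows at $t$, with $\bSig$ the covariance of $(Z_k^b)_{k\le t}$. Then the cutoff is eventually inactive on $\bb^0,\dots,\bb^t$. Taking $\phi=g_kg_l$ and $\omega_i=1$, the strong law gives the hypothesis for the columns at $t$, with the covariance in the first line of \eqref{eq:cov}.

The cutoff is then eventually inactive on $\bh^1,\dots,\bh^{t+1}$. If $t<T$, take $\phi=f_kf_l$ with $\omega_j=1$, and $\phi=f_k$ with $\omega_j=q_j^0$. By the strong law and \eqref{eq:overlap}, the hypothesis holds for the rows at $t+1$, with the covariance of $(Z_k^b)_{k\le t+1}$.

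By induction, the iteration with cutoff eventually coincides with the original one up to time $T$. Now \eqref{eq:half} with $\omega_i=1$ gives d). Products of two coordinates, together with the Gram limits just found, give c).

For b), the Gram limits and invertibility show that each $\beta_k$ converges to the coefficient $\bar\beta_k$ in the Gaussian regression
\[
\textstyle Z_t^b=\sum_{k<t}\bar\beta_kZ_k^b+Y,
\]
where $Y$ is independent of $(Z_k^b)_{k<t}$. They also give $\|\bq_\perp^t\|^2/n\to\E Y^2$. Each $\|\bq^k\|_p^p$ is $O(n)$, by assumption or by d). The triangle inequality gives b) for $\bq_\perp^t$.

For a), condition also on $\bA$. The entries of $\widetilde\bA\bq_\perp^t$ are independent. By b), \eqref{eq:mom} and Lemma~\ref{lem:clt}, they converge in law to $Y$, uniformly in the index. Let $\phi$ be bounded and Lipschitz. By Lemma~\ref{lem:bern}, its empirical average after the replacement is a.s.
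\[
\frac1n\sum_i\E_Y\phi\Big(b_i^0,\dots,b_i^{t-1},\sum_{k<t}\bar\beta_kb_i^k+Y,w_i\Big)+o(1).
\]
By d), this tends to $\E\phi(Z_0^b,\dots,Z_t^b,W)$. A countable family of such $\phi$ determines weak convergence, which gives the first claim of a). The second claims of a) and b) follow in the same way with $\bm,\bh,\widetilde\bA^*$ in place of $\bq,\bb,\widetilde\bA$. \hfill$\square$

\section{Conclusion}
A corrected form of the SE theorem of \cite{NK} was proved for independent entries and controlled functions. The Onsager term subtracts exactly the identity from each diagonal resolvent block in \eqref{eq:self}, and causality makes the remaining equation nilpotent. The resulting approximation holds for all coordinates at once, which is what allows functions of exponential growth.

\appendices
\section{Proof of Proposition~\ref{prop:row}}\label{app:row}
Assume $\|\bM\|=1$. Obtain $\ba'$ from $\ba$ by setting to zero the entries larger than $n^{-1/4}$ in absolute value. Their number has mean $O(1)$, so by independence it is at least $k$ with probability at most $c^k/k!$. Thus $\|\ba-\ba'\|\le n^\epsilon\|\ba\|_\infty$ is overwhelming. Also $\E\|\ba-\ba'\|^2\le n^{1/2}\sum_j\E a_j^4=O(n^{-1/2})$.

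Let $\varphi\ge0$ be convex and $1$-Lipschitz. By Lemma~\ref{lem:tal}, $\varphi(\ba')-\E\varphi(\ba')$ is sub-Gaussian at scale $n^{-1/4}\le\delta$. Hence $\E\varphi(\ba')$ is within $O(n^{-1/4})$ of $(\E\varphi(\ba)^2)^{1/2}$, and
\[
\big|\varphi(\ba)-(\E\varphi(\ba)^2)^{1/2}\big|\le n^\epsilon\delta
\]
is overwhelming for every $\epsilon>0$.

For the first claim take $\varphi(\bv)=\|\bM\bv\|_r$. Each entry of $\bM\ba$ has fourth moment $O(n^{-2})$, so $(\E\varphi(\ba)^2)^{1/2}\le(\E\varphi(\ba)^r)^{1/r}=O(n^{1/r-1/2})$. For the second, symmetrize $\bM$ and split it into its positive and negative parts. For positive semidefinite $\bM$ take $\varphi(\bv)=\|\bM^{1/2}\bv\|$. Then $\E\varphi(\ba)^2=\frac1n\tr\bM=O(1)$, and squaring gives the claim. \hfill$\square$

\section{Proof of Proposition~\ref{prop:lip}}\label{app:lip}
We smooth as in \cite{CL} and truncate as in \cite{DK}. For large $k$, form a $k$th system as follows. Truncate each $B_{ij}$ at $k$ and restore mean zero and variance one. Clip $\bx_0$ and $\bw$ at $\pm k$. Mollify $f_t$ and $g_t$ at scale $1/k$ in the first argument. Theorem~\ref{thm} applies to this system with $\theta=1$. By induction in \eqref{eq:cov} and the Lipschitz bounds, its covariances, and hence its limits in d), tend to those claimed as $k\to\infty$.

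Call a quantity negligible if it tends to zero in probability as $n\to\infty$ and then $k\to\infty$. By Lemma~\ref{lem:lat} and uniform integrability, $\E\|\bA\|=O(1)$ and the change in $\bA$ is negligible in operator norm. We show by induction that the change in each iterate, measured by $\|\cdot\|/\sqrt n$, is negligible. This is true of $\bx_0,\bw,\bq^0$ and $\bb^0$.

If it is true of $\bb^t$, it is true of $\bm^t$, since $g_t$ is Lipschitz. The change in $\xi_t$ is negligible as well. Indeed, $g_t'$ is bounded and continuous, its mollifications converge locally uniformly, and the limiting empirical second moments of the $k$th system are bounded in $k$. The claim for $\bh^{t+1}$ now follows from \eqref{eq:amp}. The passage from $\bh^{t+1}$ to $\bb^{t+1}$ is identical. By Cauchy--Schwarz, the change in the average of $\phi$ is negligible. \hfill$\square$

\section{Counterexamples for Remark~\ref{rem:changes}}\label{app:ex}
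Take $n=N$ and standard Gaussian $\bx_0,\bw$. Unless stated otherwise, the $B_{ij}$ are uniform signs, $\bq^0=\one$, and $f_t=g_t\equiv1$. Every example meets the printed hypotheses of \cite{NK}.

\emph{1) Correlation.} Here $\bb^1=\bb^2$, even for Gaussian $\bA$. The average of $(b_i^1-b_i^2)^2$ is $0$, while independent limits would give $2$.

\emph{2) Continuity.} Each $b_i^0$ is algebraic. The indicator of the algebraic numbers has empirical average $1$ and Gaussian mean $0$.

\emph{3) Conditional laws.} Let $q_j^0=1+\pi^{-j}$ and $f_1(z,s)=s$. The $q_j^0$ are linearly independent over $\mathbb Q$, so $\bb^0$ determines $\bA$. Given the past, $b_i^1$ is constant, while $(\widetilde\bA\bq_\perp^1)_i$ is asymptotically $\cN(0,1)$.

\emph{4) Invertibility.} Let $\bq^0=\be_1+\one/\sqrt n$. Then $\beta_0=\sqrt n/2$ and $\bq_\perp^1=(\one-\sqrt n\,\be_1)/2$, which violates b). The replacement for $\bb^1=\bA\one$ in a) is $\frac12(\bA+\widetilde\bA)\one+\frac{\sqrt n}2(\bA-\widetilde\bA)\be_1$. Its limit law has a nonzero fourth cumulant, so a) fails too.

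\emph{5) Overlaps.} For $\bq^0=(-1)^n\one$, the product $\langle\bq^0,\bq^1\rangle$ has no limit.

\emph{6) Moments.} Let the $B_{ij}$ be i.i.d.\ and symmetric, with variance one and $\Pr(|B_{ij}|>x)\sim cx^{-\beta}$, $\beta>2$. By symmetry, $\Pr(|b_i^0|>x)\ge\frac12\Pr(\max_j|A_{ij}|>x)$. The rows are independent, so $\max_i|b_i^0|>2\log n$ with probability at least $1-\exp(-n^{2-\beta/2-o(1)})$. On this event $\frac1n\sum_ie^{|b_i^0|}\ge n$. For $\beta<4$, d) therefore fails in probability. For $4<\beta<6$, \eqref{eq:mom} holds with some $p>4$. But if $\bA$ is redrawn independently for each $n$, the event a.s.\ occurs infinitely often. So Section~\ref{sec:couple} cannot be omitted.

\emph{7) Smoothness.} Let $0<\theta<1/\alpha$, $K=\lfloor n^{1/p}\rfloor$, $\bq^0=K\be_1$, and $g_0(z,s)=z|z|^\theta$. Then \eqref{eq:holder} holds with this $\theta$, and
\[
h_1^1=-\theta K^{1+\theta}n^{-\theta/2}\sim-\theta n^{(1-\alpha\theta)/p}.
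\]
Hence $\frac1n\sum_je^{|h_j^1|}\to\infty$, contrary to d).

A bounded continuous derivative is not enough even when $\sigma_0=1$. Let $\bq^0=(K,1,\dots,1)$ and
\[
g_0(z,s)=\frac1{2\pi}\sum_{k\in\{1!,2!,\dots\}}2^{-k(1+1/p)}\sin(2\pi2^kz).
\]
Take $n=4^m$ with $m$ a factorial, so that $b_i^0\in2^{-m}\mathbb Z$. At these points the terms with $k\ge m$ vanish, but they add at least $n^{-1/(2p)}$ to the derivative. The other terms sum to a bounded $\tilde g$ with $\|\tilde g''\|_\infty=n^{o(1)}$. Taylor's formula and $A_{i1}^2=1/n$ give
\[
h_1^1\le\sum_iA_{i1}\tilde g(b_i^0-KA_{i1})+K^2n^{-1/2+o(1)}-Kn^{-1/(2p)}.
\]
The sum is centered with bounded variance, and the middle term tends to zero. So along these $n$, $\frac1n\sum_je^{|h_j^1|}\to\infty$ in probability.

\section{Standard Lemmas}
\begin{lemma}[Lindeberg--Feller, in Lyapunov's form \cite{Dur}]\label{lem:clt}
For each $n$, let $\bX_{n,k}$ be finitely many independent centered vectors of a fixed dimension. If their covariances sum to a matrix tending to $\bSig$, and $\sum_k\E\|\bX_{n,k}\|^{2+\epsilon}\to0$ for some $\epsilon>0$, then $\sum_k\bX_{n,k}\to\cN(0,\bSig)$ in law. The matrix $\bSig$ may be singular.
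\end{lemma}

\begin{lemma}[{Bernstein \cite[Theorem~1.6]{Tropp}}]\label{lem:bern}
Let $\bX_k$ be finitely many independent centered $d_1\times d_2$ matrices with $\|\bX_k\|\le b$. Let $v$ bound the norms of $\sum_k\E\bX_k\bX_k^*$ and $\sum_k\E\bX_k^*\bX_k$. Then, for $x>0$,
\[
\Pr\Big(\Big\|\sum_k\bX_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).
\]
\end{lemma}

\begin{lemma}[{Talagrand \cite[Theorem~2.1.13]{Tao}}]\label{lem:tal}
Let $\bv$ have independent entries bounded by $b$, and let $\varphi$ be convex and $1$-Lipschitz. Then $\Pr(|\varphi(\bv)-\E\varphi(\bv)|\ge bx)\le c_1e^{-c_2x^2}$ for $x>0$, with absolute constants.
\end{lemma}

\begin{lemma}[{Lata{\l}a \cite[Theorem~2]{Lat}; used only in Appendix~\ref{app:lip}}]\label{lem:lat}
An $n\times N$ matrix $\bX$ with independent centered entries satisfies $\E\|\bX\|\le c\sqrt{n+N}\,\max_{i,j}(\E X_{ij}^4)^{1/4}$, with an absolute constant.
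\end{lemma}

\end{document}
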